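\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}

\newcommand{\G}{\mathcal{G}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\MB}{\mathcal{M}_{\mathcal{B}}}
\DeclareMathOperator{\lo}{lo}
\DeclareMathOperator{\hi}{hi}
\DeclareMathOperator{\Var}{Var}

\title{Distributive Search Spaces of Coloured Gaussian Graphical Models\\ for Any Number of Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the search space of coloured Gaussian graphical models when the data come from several dependent groups. For two groups, Roverato and Nguyen refined model inclusion to a distributive lattice, the twin lattice, whose meet and join are intersection and union of sets. We extend their theorem to any number of groups, and to the family of all RCON models. The new lattice, named the sibling lattice, is the twin lattice when the data are paired. It is sequential, meaning that meets and joins can be computed one parameter at a time. We give a formula for its length, which is the number of binary coordinates that represent a model, and prove that this is the exact minimum over all sequential distributive refinements of model inclusion. A set of $n$ homologous parameters requires $\Theta(n^2\log n)$ coordinates. Without assuming sequentiality, we show that the twin lattice is the shortest distributive refinement for paired data, and that $\Omega(n\log^2 n)$ coordinates are necessary in general.
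\end{abstract}

\section{Introduction}

In a Gaussian graphical model (GGM), the missing edges of a graph prescribe zeros in the concentration matrix of a normal vector. The RCON models of \citet{HL} also prescribe equalities between entries of that matrix, shown by colouring vertices and edges. Such equalities are natural when the same variables are observed in several dependent groups, since they express that the groups share part of their association structure.

Colouring makes the search space harder to handle. Under model inclusion, uncoloured GGMs form a lattice of subsets, whereas RCON models form a non-distributive lattice built from partitions \citep{Geh}. For paired data, \citet{RN24} overcame this difficulty by adding comparisons to model inclusion. Their main theorem states that the resulting \emph{twin order} makes the model space a complete distributive lattice, in which meet and join are intersection and union. Their representation uses the fact that a parameter can be tied to at most one other parameter. This fails as soon as there are three groups.

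We remove this restriction. We divide the parameters into \emph{bundles} of arbitrary sizes and allow every pattern of equalities within a bundle. This covers any number of groups, as well as the full family of RCON models. On each such family we construct a distributive lattice that refines model inclusion and has intersection and union as its operations. For paired data it is exactly the twin lattice.

A useful refinement must also be small and easy to compute with. Indeed, any linear extension of model inclusion is a distributive lattice, but its representation by sets needs one coordinate for every model except one. The twin lattice needs few coordinates, and its operations can be carried out one parameter at a time, a property that we call \emph{sequentiality}. Our lattice is sequential, and we prove that no sequential distributive refinement has fewer coordinates. We also give lower bounds for arbitrary distributive refinements. One of them strengthens the theorem of Roverato and Nguyen in its original setting, by showing that the twin lattice is optimal.

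Section~\ref{sec:back} fixes the notation, Section~\ref{sec:models} defines the model families, and Section~\ref{sec:related} discusses earlier work. The construction and the main theorem are in Section~\ref{sec:lattice}. Section~\ref{sec:arbitrary} treats refinements that need not be sequential, and Section~\ref{sec:concl} states what remains open. The Appendix contains the proofs.

\section{Background and Notation}\label{sec:back}

We collect here the facts that we need on lattices and coloured graphs; see \citet{DP} and \citet{HL} for details. Logarithms are in base $2$.

\subsection{Partial Orders and Lattices}

The \emph{length} of a finite lattice is the largest number of steps in a strictly increasing chain. Two elements are \emph{neighbours} if one covers the other. A \emph{down-set} of a poset is a subset that contains everything below each of its elements. Down-sets correspond to antichains, so a finite poset has strictly more down-sets than any of its proper subposets.

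By Birkhoff's theorem, a finite distributive lattice is isomorphic to the lattice of down-sets of its poset $Q$ of join-irreducible elements. Every maximal chain has length $|Q|$. Thus the length is the least number of binary coordinates with which meet and join can be represented as intersection and union. We also use the inequality of \citet{Day}: for subsets $A,A'$ of a finite distributive lattice,
\begin{equation}\label{eq:daykin}
|A|\,|A'|\le |\{a\wedge a' : a\in A,\ a'\in A'\}|\;|\{a\vee a' : a\in A,\ a'\in A'\}|.
\end{equation}

Let $\mu(k)$ be the least size of a poset with exactly $k$ down-sets. Its values for $k=1,\dots,8$ are $0,1,2,2,3,3,4,3$. Clearly $\mu(k)\ge\log k$, and \citet[Theorem~3.11]{RT} proved by an explicit construction that
\begin{equation}\label{eq:RT}
\mu(k)\le \tfrac43\lfloor\log k\rfloor+2 \qquad (k\ge2).
\end{equation}
Deleting a greatest element removes exactly one down-set. Hence the least size of a poset with $k+1$ down-sets and a greatest element is $1+\mu(k)$.

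\subsection{Coloured Graphical Models}

Let $V=\{1,\dots,p\}$ and let $F_V$ be the edge set of the complete graph on $V$. We call the elements of $V\cup F_V$ \emph{parameters}, as they index the entries of the concentration matrix. A \emph{coloured graph} $\G$ consists of an edge set $E_\G\subseteq F_V$ and partitions of $V$ and of $E_\G$ into \emph{colour classes}. A class of size one is \emph{atomic}. In the associated RCON model, the entries of missing edges vanish and the entries within a colour class are equal.

We identify models with coloured graphs and write $\M$ for the family of all of them. Model inclusion is denoted by $\preceq_s$. One has $\Hs\preceq_s\G$ if and only if each colour class of $\Hs$ is a union of colour classes of $\G$ \citep[Section~3.4]{Geh}.

\section{RCON Models for Grouped Data}\label{sec:models}

In grouped data, only equalities between homologous parameters are of interest. The following definition allows any notion of homology.

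\begin{definition}
A \emph{bundle structure} $\B$ consists of a partition of $V$ and a partition of $F_V$. Their parts are the vertex and edge \emph{bundles}. The family $\MB$ consists of the coloured graphs in which every colour class is contained in a bundle.
\end{definition}

Singleton bundles give the uncoloured GGMs, and $\B=\{V,F_V\}$ gives $\M$. When the same variables are observed in $g$ groups, a natural choice of bundles is given by the orbits of the parameters under permutations of the groups. For $g=2$ this is the family of RCON models for paired data (pdRCON) of \citet{RN22}.

For a vertex bundle $B$ put $\bar B=B$. For an edge bundle let $\bar B$ be $B$ together with a new dummy element, which stands for the value zero. Put $n_B=|\bar B|$. A graph $\G\in\MB$ determines a partition $\pi_B(\G)$ of $\bar B$. Its classes are the colour classes in $B$ and, for an edge bundle, one more class made up of the dummy and the missing edges. This identifies $\MB$ with the set of all tuples of partitions of the sets $\bar B$. Moreover, $\Hs\preceq_s\G$ if and only if $\pi_B(\Hs)$ is coarser than or equal to $\pi_B(\G)$ for every $B$.

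Fix any enumeration $\omega_1,\dots,\omega_N$ of the parameters, and order each $\bar B$ accordingly, with the dummy first. The \emph{restriction} $\G|_s$ is the tuple of partitions induced on the dummies and $\omega_1,\dots,\omega_s$. It records the constraints that involve only the first $s$ parameters.

\begin{definition}
A \emph{distributive refinement} is a partial order $\preceq$ on $\MB$ that makes it a distributive lattice and such that $\Hs\preceq_s\G$ implies $\Hs\preceq\G$. It is \emph{sequential} if, for every $s$, both $(\G\wedge\Hs)|_s$ and $(\G\vee\Hs)|_s$ are determined by $\G|_s$ and $\Hs|_s$.
\end{definition}

The lattice of uncoloured GGMs and the twin lattice are sequential. The model inclusion meet lacks this property in general, because equalities propagate backwards: if $\G$ ties the first parameter to the third and $\Hs$ ties the second to the third, then their intersection ties the first to the second.

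To describe a partition of an ordered set of size $n$, number its classes in order of first appearance and let $a_j$ be the number of the class of the $j$th element. Then $k_j=\max(a_1,\dots,a_j)$ is the number of classes among the first $j$ elements. Partitions correspond bijectively to \emph{restricted growth words}, that is, words $a=a_1\cdots a_n$ with $a_1=1$ and $1\le a_j\le k_{j-1}+1$. We write $k_j(a)$ when the word must be specified.

\begin{example}[Three groups]
Two variables are observed in three groups, and $e_1,e_2,e_3$ are the edges that join them within each group. These form a bundle with $n_B=4$, which has $15$ configurations. The word $1234$ leaves the three concentrations free, and $1111$ sets them all to zero. The word $1123$ removes $e_1$ only, while $1221$ ties $e_1$ to $e_2$ and removes $e_3$.
\end{example}

\section{Related Works}\label{sec:related}

The model inclusion lattices of RCON and pdRCON models were studied by \citet{Geh} and \citet{RN22}, respectively. The closest work to ours is \citet{RN24}, to whom the idea of a distributive refinement of the model space is due. They represent a pdRCON model by three sets: its edge set, the set $\mathbb L$ of twin pairs of vertices that are atomic, and the set $\mathbb E$ of twin pairs of edges that are both present and atomic. The twin order is inclusion of all three sets. We know of no earlier extension to larger bundles.

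Several orders on partitions have been studied in combinatorics. For noncrossing partitions, the distributive lattice of Dyck paths extends the refinement order; see \citet{BB}. \citet{CC} study an order of Bruhat type on all partitions. \citet{LS} use restricted growth words to obtain distributive lattices of partitions with a fixed number of classes, among which there are no inclusion relations. The componentwise order on all restricted growth words is an obvious candidate for our purpose, but these words are not closed under minima: $1213$ and $1123$ give $1113$.

The proofs for Section~\ref{sec:arbitrary} adapt two known ideas. The first is the Borsuk--Ulam obstruction to embedding products of three-pointed stars in Euclidean space; see \citet{Sko}. The second is the threshold theorem for subspaces of \citet{Ros}, together with its use there to bound numbers of monotone queries. We prove the forms that we need.

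\section{A Distributive Lattice Structure of $\MB$}\label{sec:lattice}

We first represent every model by a set, and then order the models by inclusion of these sets.

\subsection{A Representation of Coloured Graphs by Sets}

Consider a bundle with $n_B=n$. If the first $j-1$ elements form $k$ classes, then the $j$th element has $k+1$ possible labels. We represent these labels by the down-sets of a small poset, using a separate poset for each value of $k$.

For $2\le j\le n-1$ and $1\le k\le j-1$, choose pairwise disjoint posets $R_{j,k}$, each with exactly $k+1$ down-sets, as follows:
\begin{itemize}
\item if $j\le n-2$, then $R_{j,k}$ has a greatest element and size $1+\mu(k)$;
\item if $j=n-1$, then $R_{j,k}$ has size $\mu(k+1)$.
\end{itemize}
List the down-sets as $D_{j,k}(1),\dots,D_{j,k}(k+1)$, in any order such that $D_{j,k}(k+1)=R_{j,k}$. Take further points $z_1,\dots,z_{n-1}$. For a restricted growth word $a$, put
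\begin{align}
X_j(a)&=R_{j,1}\cup\dots\cup R_{j,k-1}\cup D_{j,k}(a_j),
 \quad\text{where } k=k_{j-1}(a),\quad 2\le j\le n-1, \label{eq:code}\\
Z(a)&=\{z_i : i<a_n\}. \label{eq:last}
\end{align}
The \emph{code} of $a$ is the union of these sets. The number of available points is
\begin{equation}\label{eq:lambda}
\lambda(n)=n-1+\sum_{k=2}^{n-1}\mu(k)+\sum_{k=1}^{n-3}(n-2-k)\{1+\mu(k)\}.
\end{equation}
For $n=1,\dots,7$ this equals $0,1,3,7,13,23,36$. The bounds on $\mu$ give
\[
\bigl(\tfrac12+o(1)\bigr)\,n^2\log n\le\lambda(n)\le\bigl(\tfrac23+o(1)\bigr)\,n^2\log n .
\]
We use disjoint points for different bundles. The code $X(\G)$ of $\G\in\MB$ is the union of the codes of the partitions $\pi_B(\G)$.

\begin{proposition}\label{prop:inj}
The map $\G\mapsto X(\G)$ is injective.
\end{proposition}
\begin{proof}
In each bundle $a_1=1$. If $2\le j\le n-1$ and $a_1,\dots,a_{j-1}$ are known, then so is $k=k_{j-1}$, and the intersection of the code with $R_{j,k}$ determines $a_j$. Finally, \eqref{eq:last} determines $a_n$.
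\end{proof}

\begin{example}[Three groups continued]
For $n=4$, the posets $R_{2,1}$ and $R_{3,1}$ are single points and $R_{3,2}$ is a chain of two points. List their down-sets by size. A code is then described by the triple $(|X_2|,|X_3|,|Z|)$, and the $15$ codes are as follows.
\[
\begin{array}{c|ccccc}
a_1a_2a_3 & 111 & 112 & 121 & 122 & 123\\ \hline
(|X_2|,|X_3|) & (0,0) & (0,1) & (1,1) & (1,2) & (1,3)\\
|Z|=a_4-1 & 0,1 & 0,1,2 & 0,1,2 & 0,1,2 & 0,1,2,3
\end{array}
\]
These triples are closed under componentwise minimum and maximum.
\end{example}

\subsection{The Sibling Lattice}

\begin{definition}
The \emph{sibling order} on $\MB$ is defined by $\Hs\preceq_*\G$ if and only if $X(\Hs)\subseteq X(\G)$.
\end{definition}

The order depends on the enumeration and on the choice of the posets and lists. Our main result holds for all these choices.

\begin{theorem}\label{thm:main}
For every bundle structure $\B$, the poset $\langle\MB,\preceq_*\rangle$ is a complete distributive lattice, called the \emph{sibling lattice}, with the following properties.
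\begin{enumerate}
\item[(i)] Its meet and join are given by
\[
X(\G\wedge_*\Hs)=X(\G)\cap X(\Hs),\qquad X(\G\vee_*\Hs)=X(\G)\cup X(\Hs),
\]
and they are sequential.
\item[(ii)] If $\Hs\preceq_s\G$, then $\Hs\preceq_*\G$. If $\Hs\preceq_*\G$, then in every bundle $\Hs$ has at most as many colour classes as $\G$. The unit is the uncoloured complete graph, and the zero is the edgeless graph whose colour classes are the vertex bundles.
\item[(iii)] Its length is $\sum_{B\in\B}\lambda(n_B)$, and every sequential distributive refinement on $\MB$ has at least this length.
\item[(iv)] For pdRCON models it is the twin lattice.
\end{enumerate}
\end{theorem}
\begin{proof}
Given in Appendices~\ref{app:construction} and~\ref{app:optimal}.
\end{proof}

The codes need not be written out in order to compute meets and joins. Let $a,a'$ be the words of two models in one bundle, with running maxima $k_j,k'_j$. The proof shows that the words $b$ of the meet and $c$ of the join are obtained in one pass. One sets $b_1=c_1=1$ and applies these rules:
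\begin{enumerate}
\item[(R1)] for $2\le j\le n-1$, if $k_{j-1}<k'_{j-1}$ then $(b_j,c_j)=(a_j,a'_j)$, and if $k_{j-1}>k'_{j-1}$ then $(b_j,c_j)=(a'_j,a_j)$;
\item[(R2)] for $2\le j\le n-1$, if $k_{j-1}=k'_{j-1}=k$ then
\[
D_{j,k}(b_j)=D_{j,k}(a_j)\cap D_{j,k}(a'_j),\qquad D_{j,k}(c_j)=D_{j,k}(a_j)\cup D_{j,k}(a'_j);
\]
\item[(R3)] $b_n=\min(a_n,a'_n)$ and $c_n=\max(a_n,a'_n)$.
\end{enumerate}
Each parameter thus costs a bounded number of comparisons and table look-ups. Parts (i) and (ii) do not use the minimality of the posets $R_{j,k}$. One may therefore build them from the explicit posets behind \eqref{eq:RT} and still use $O(n^2\log n)$ points.

\subsection{Consequences for Model Search}

Local search procedures move between neighbouring models. In the model inclusion lattice, the zero has $\sum_B(2^{n_B-1}-1)$ neighbours, since a move splits one set $\bar B$ into two classes. In the sibling lattice every neighbourhood has polynomial size.

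\begin{corollary}\label{cor:neigh}
Two models are neighbours in the sibling lattice if and only if their codes differ in one point. The distance from $\G$ to $\Hs$ in the Hasse diagram is $|X(\G)\triangle X(\Hs)|$. Every model has at most $2\log|\MB|\le2\sum_B n_B\log n_B$ neighbours.
\end{corollary}
\begin{proof}
Given in Appendix~\ref{app:neigh}.
\end{proof}

In particular, all RCON models on $p$ variables form a distributive lattice of length
\[
\lambda(p)+\lambda\Bigl(\tbinom p2+1\Bigr)=\Theta(p^4\log p),
\]
in which every model has $O(p^2\log p)$ neighbours. For $p=4$, the $13\,155$ models are represented by subsets of a set of $43$ points.

The twin order also respects inclusion of edge sets. In general the sibling order does not, and the next result shows that this loss is forced.

\begin{proposition}\label{prop:edges}
Suppose that some edge bundle contains at least three edges. Then there is no distributive refinement $\preceq$ on $\MB$ such that, whenever $\Hs\preceq\G$, one has $E_\Hs\subseteq E_\G$ and $\Hs$ has at most as many vertex colour classes as $\G$.
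\end{proposition}
\begin{proof}
Given in Appendix~\ref{app:edges}.
\end{proof}

\begin{example}[Three groups continued]\label{ex:meet}
For paired data, \citet{RN24} showed that the twin meet and the model inclusion meet agree on twin-incomparable neighbouring submodels of a model. This does not carry over to larger bundles. The submodels $1123$ and $1232$ of $1234$ have the incomparable codes $(0,1,2)$ and $(1,3,1)$. Their sibling meet is $1122$, with code $(0,1,1)$, while their intersection as models is $1121$.
\end{example}

\section{Length of Arbitrary Distributive Refinements}\label{sec:arbitrary}

We now drop sequentiality. A refinement may then mix information from all the bundles, and one might hope to approach the counting bound $\log|\MB|$. For paired data, this would mean using about $\log5$ coordinates for each twin pair of edges instead of three. No such saving is possible.

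\begin{theorem}\label{thm:lower}
Let $\ell$ be the length of any distributive refinement on $\MB$.
\begin{enumerate}
\item[(i)] If $n_B\le3$ for every bundle, then $\ell\ge\sum_B\lambda(n_B)$. In particular, the twin lattice, which has length $p(3p-2)/4$, is a shortest distributive refinement on the pdRCON models.
\item[(ii)] For every $\B$, one has $\ell\ge c\sum_B n_B(\log n_B)^2$, where $c>0$ is an absolute constant.
\end{enumerate}
\end{theorem}
\begin{proof}
Given in Appendix~\ref{app:lower}.
\end{proof}

When the bundles have bounded size, the length of the sibling lattice is within a constant factor of the counting bound. By part (ii), no distributive refinement on the full family $\M$ has this property: its length exceeds $\log|\M|$ by a factor of order at least $\log p$.

\section{Conclusions}\label{sec:concl}

The twin lattice is a special case of a construction that applies to any number of groups and to all RCON models. We have determined the minimum length of a sequential distributive refinement for every bundle structure. Among all distributive refinements, we have determined it when $n_B\le3$, which includes paired data.

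Two questions are left open. For a single large bundle, our bounds on the minimum length without sequentiality are of orders $n\log^2n$ and $n^2\log n$, and we have not closed this gap. Moreover, our results are structural. By Example~\ref{ex:meet}, the backward elimination procedure for paired data does not transfer unchanged, and the performance of searches on the sibling lattice remains to be studied.

\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}, Parts (i), (ii) and (iv)}\label{app:construction}

It suffices to treat one bundle, with $n_B=n$. The case $n=1$ is trivial, so let $n\ge2$.

\paragraph{Part (i).}
Define $b$ and $c$ from $a$ and $a'$ by (R1)--(R3). We show by induction on $j\le n-1$ that $b_1\cdots b_j$ and $c_1\cdots c_j$ are restricted growth words, that
\begin{equation}\label{eq:inv}
k_j(b)=\min(k_j,k'_j),\qquad k_j(c)\ge\max(k_j,k'_j)\ \text{ with equality if } j\le n-2,
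\end{equation}
and that, for $j\ge2$,
\begin{equation}\label{eq:ops}
X_j(b)=X_j(a)\cap X_j(a'),\qquad X_j(c)=X_j(a)\cup X_j(a').
\end{equation}
This is clear for $j=1$. Let $2\le j\le n-1$. Both relations in \eqref{eq:inv} are equalities at $j-1$.

Suppose that $k_{j-1}<k'_{j-1}$. Then $k_j\le k_{j-1}+1\le k'_j$, and $X_j(a)\subseteq X_j(a')$ by \eqref{eq:code}. By (R1), we have $(k_{j-1}(b),b_j)=(k_{j-1},a_j)$ and $(k_{j-1}(c),c_j)=(k'_{j-1},a'_j)$. All the claims at $j$ follow. The case $k_{j-1}>k'_{j-1}$ is symmetric.

Suppose that $k_{j-1}=k'_{j-1}=k$. Down-sets are closed under intersection and union, so (R2) defines $b_j,c_j\le k+1$, and \eqref{eq:ops} holds. An intersection of two down-sets equals $R_{j,k}$ exactly when both of them do. Thus $b_j=k+1$ exactly when $a_j=a'_j=k+1$. A union equals $R_{j,k}$ if one of the two down-sets does. For $j\le n-2$ the converse also holds, because $R_{j,k}$ has a greatest element. This proves \eqref{eq:inv} and completes the induction.

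By \eqref{eq:inv} at $n-1$, rule (R3) gives $b_n\le k_{n-1}(b)+1$ and $c_n\le k_{n-1}(c)+1$. Hence $b$ and $c$ are restricted growth words. Also $Z(b)=Z(a)\cap Z(a')$ and $Z(c)=Z(a)\cup Z(a')$.

The codes are therefore closed under intersection and union. By Proposition~\ref{prop:inj}, $\langle\MB,\preceq_*\rangle$ is a distributive lattice with the stated operations, and it is complete because it is finite. The operations are sequential because $b_j$ and $c_j$ depend only on the first $j$ letters of $a$ and $a'$.

\paragraph{Part (ii).}
Let the partition $a$ be coarser than or equal to $a'$, so that $k_j\le k'_j$ for all $j$. Take $2\le j\le n-1$. If $k_{j-1}<k'_{j-1}$, then $X_j(a)\subseteq X_j(a')$. If $k_{j-1}=k'_{j-1}=k$, then the two partitions agree on the first $j-1$ elements. In this case either $a'_j=k+1$, or $j$ shares its class with an earlier element in $a'$. In the latter case it shares its class with the same element in $a$, so that $a_j=a'_j$. In both cases $X_j(a)\subseteq X_j(a')$.

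For the last letter, let $i$ be the first element of the class of $n$ in $a'$. Then
\[
a_n=a_i\le k_i\le k'_i=a'_n,
\]
so $Z(a)\subseteq Z(a')$. Hence $\preceq_*$ refines $\preceq_s$, and the two orders have the same zero and unit.

Now suppose only that the code of $a$ is contained in that of $a'$. Then $b=a$, so \eqref{eq:inv} and (R3) give $k_{n-1}\le k'_{n-1}$ and $a_n\le a'_n$. Thus $k_n\le k'_n$. The number of colour classes is $k_n$ in a vertex bundle and $k_n-1$ in an edge bundle, which proves the claim.

\paragraph{Part (iv).}
For paired data there are three kinds of bundle. For a twin pair of vertices, $n=2$, and the code contains $z_1$ exactly when the two vertices are atomic. For an edge joining twin vertices, $n=2$, and the code contains $z_1$ exactly when the edge is present. For a twin pair of edges $e,e'$, listed in this order, $n=3$. The code then contains the single point of $R_{2,1}$ exactly when $e$ is present, $z_1$ exactly when $e'$ is present, and $z_2$ exactly when both are present and atomic. Thus $X(\G)$ is the disjoint union of the edge set, $\mathbb L$ and $\mathbb E$, and $\preceq_*$ is the twin order. \qed

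\subsection{Proof of Theorem~\ref{thm:main}, Part (iii)}\label{app:optimal}

The sibling lattice is a sequential distributive refinement whose codes use $\sum_B\lambda(n_B)$ points, so its length is at most this number. It remains to prove the lower bound.

Take any sequential distributive refinement and identify it with the lattice of down-sets of a poset $Q$. Its length is $|Q|$. By sequentiality, the restrictions $\G|_s$ form a quotient lattice $L_s$, which is distributive. Let $Q_s$ be the set of $q\in Q$ whose membership in the down-set of $\G$ is determined by $\G|_s$. Then
\[
\emptyset=Q_0\subseteq Q_1\subseteq\dots\subseteq Q_N=Q.
\]
The elements of $L_s$ are separated by lattice homomorphisms to $\{0,1\}$, and every nonconstant homomorphism from the down-sets of $Q$ to $\{0,1\}$ is the membership function of a point. Hence two models have the same restriction $\G|_s$ exactly when their down-sets agree on $Q_s$. We may therefore identify $L_s$ with the lattice of down-sets of $Q_s$, restriction being given by intersection. We shall bound the sizes of the disjoint sets $C_s=Q_s\setminus Q_{s-1}$.

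For $x\in L_{s-1}$ define
\begin{align*}
\lo_s(x)&=\{r\in C_s : r<q\text{ for some }q\in x\},\\
\hi_s(x)&=\{r\in C_s : \text{every }q\in Q_{s-1}\text{ with }q<r\text{ belongs to }x\},\\
W_s(x)&=\hi_s(x)\setminus\lo_s(x).
\end{align*}
The maps $\lo_s$ and $\hi_s$ are increasing, $\lo_s$ preserves unions, $\hi_s$ preserves intersections, and $\lo_s(x)\subseteq\hi_s(x)$. The \emph{fibre} over $x$ is the set of elements of $L_s$ that restrict to $x$. It consists of the sets $x\cup\lo_s(x)\cup D$, where $D$ is a down-set of $W_s(x)$.

Suppose that $\omega_s$ is the $j$th element of $\bar B$, where $2\le j\le n=n_B$. Let $\kappa_s(x)$ be the number of classes of $x$ among the first $j-1$ elements of $\bar B$. The parameter $\omega_s$ can join one of these classes or open a new one. Hence
\begin{equation}\label{eq:fibre}
W_s(x)\text{ has exactly }\kappa_s(x)+1\text{ down-sets},
\end{equation}
and in particular it is nonempty. The extension that opens a new class is the greatest element of the fibre. Indeed, complete each extension by making all later parameters atomic. Each resulting model is a submodel of the one in which $\omega_s$ opens a new class, and restriction preserves the order.

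\paragraph{Step 1.}
\emph{If $j\le n-1$, $x\subseteq x'$ and $\kappa_s(x)<\kappa_s(x')$, then $W_s(x)\cap W_s(x')=\emptyset$.}

Let $\omega_t$ be the next parameter of $B$. For $y\in L_s$, let $w(y)$ be the number of elements of $L_t$ that restrict to $y$. Applying \eqref{eq:daykin} in $L_t$ gives
\begin{equation}\label{eq:super}
w(y)\,w(y')\le w(y\cap y')\,w(y\cup y').
\end{equation}
The parameters strictly between $\omega_s$ and $\omega_t$ belong to other bundles. So, for $y$ in the fibre over $x$, the number $\rho(x)>0$ of ways of assigning them depends only on $x$. It follows that
\[
w(y)=\begin{cases}
\rho(x)\,(\kappa_s(x)+2)&\text{if $y$ is the greatest element of its fibre},\\
\rho(x)\,(\kappa_s(x)+1)&\text{otherwise}.
\end{cases}
\]
Write $k=\kappa_s(x)$ and $k'=\kappa_s(x')$, and suppose that $r\in W_s(x)\cap W_s(x')$. Let $y=x\cup\hi_s(x)$ and $y'=x'\cup\lo_s(x')$. Then $y\cap y'$ lies over $x$ and $y\cup y'$ lies over $x'$. The element $y$ is greatest in its fibre. Neither $y'$ nor $y\cap y'$ is, because neither contains $r$. After cancelling $\rho(x)\rho(x')$, inequality \eqref{eq:super} gives
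\[
(k+2)(k'+1)\le(k+1)(k'+2).
\]
This says that $k'\le k$, a contradiction.

\paragraph{Step 2.}
\emph{If $j\le n-2$, then $W_s(x)$ has a greatest element for every $x\in L_{s-1}$.}

Otherwise $W_s(x)$ has two distinct maximal elements. Deleting one or the other from the greatest element of the fibre gives two smaller elements of the fibre, whose union is the greatest element. Let $\omega_t$ again be the next parameter of $B$, and extend these two elements arbitrarily to $u,v\in L_{t-1}$. The parameter $\omega_s$ opens a new class in $u\cup v$, but not in $u$, $v$ or $u\cap v$. With $k=\kappa_s(x)$, this gives
\[
\kappa_t(u)=\kappa_t(v)=\kappa_t(u\cap v)=k,\qquad \kappa_t(u\cup v)=k+1.
\]
Since $j+1\le n-1$, Step~1 applies at $t$ and shows that $W_t(u)$ is disjoint from $W_t(u\cup v)$. As $W_t(u)\subseteq\hi_t(u\cup v)$, we get $W_t(u)\subseteq\lo_t(u\cup v)=\lo_t(u)\cup\lo_t(v)$. Hence $W_t(u)\subseteq\lo_t(v)$, and by symmetry $W_t(v)\subseteq\lo_t(u)$.

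The nonempty sets $W_t(u)$ and $W_t(v)$ are therefore disjoint. Both lie in $\hi_t(u)\cap\hi_t(v)=\hi_t(u\cap v)$, and neither meets $\lo_t(u\cap v)$. So $W_t(u)$ is a proper subposet of $W_t(u\cap v)$. This is impossible, since both have $k+1$ down-sets by \eqref{eq:fibre}.

\paragraph{Step 3.}
Take a chain of successively finer partitions of the first $j-1$ elements of $\bar B$, with $1,\dots,j-1$ classes. Complete them to models by making all the other parameters atomic. These models increase under $\preceq_s$, so their restrictions form a chain $x_1\subset\dots\subset x_{j-1}$ in $L_{s-1}$, with $\kappa_s(x_k)=k$.

If $j\le n-1$, the sets $W_s(x_k)$ are pairwise disjoint by Step~1. Then \eqref{eq:fibre} and Step~2 give
\[
|C_s|\ge\sum_{k=1}^{j-1}\{1+\mu(k)\}\quad\text{if } j\le n-2,\qquad
|C_s|\ge\sum_{k=1}^{n-2}\mu(k+1)\quad\text{if } j=n-1.
\]
Now let $j=n$. The set $\hi_s(x_1)$ is nonempty. If $\hi_s(x_{k+1})=\hi_s(x_k)$, then $W_s(x_{k+1})\subseteq W_s(x_k)$, contrary to \eqref{eq:fibre}. So the sets $\hi_s(x_k)$ increase strictly, and $|C_s|\ge n-1$.

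These bounds, for $j=2,\dots,n$, add up to $\lambda(n)$. Summing over the bundles gives $|Q|\ge\sum_B\lambda(n_B)$. \qed

\subsection{Proof of Corollary~\ref{cor:neigh}}\label{app:neigh}

By Theorem~\ref{thm:main}(iii), every maximal chain has as many steps as there are available points. Hence each covering relation adds exactly one point. The converse is clear. A path from $\G$ to $\Hs$ must therefore have at least $|X(\G)\triangle X(\Hs)|$ steps, and a path that descends to $\G\wedge_*\Hs$ and then ascends has exactly this many.

If a model has $r$ upper neighbours, the unions of its code with any selection of their codes give $2^r$ distinct codes. So $r\le\log|\MB|$. Intersections give the same bound for lower neighbours. Finally, a set of size $n$ has at most $n^n$ partitions. \qed

\subsection{Proof of Proposition~\ref{prop:edges}}\label{app:edges}

Suppose that such an order exists, and let $e_1,e_2,e_3$ lie in one bundle. Consider the $15$ models whose vertex colour classes are the vertex bundles and whose edges are among $e_1,e_2,e_3$. By hypothesis they form a down-set, which has a greatest element. Hence they form a distributive lattice $L$, with the edgeless model $0$ as zero.

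In $L$, let $a_i$ be the model with the single edge $e_i$. Let $t_{ij}$ and $u_{ij}$ be the models with edge set $\{e_i,e_j\}$ in which the two edges are tied and atomic, respectively. By the hypothesis on edge sets, each $a_i$ is an atom, and the elements below or equal to $u_{ij}$ are exactly $0,a_i,a_j,t_{ij},u_{ij}$. In a distributive lattice, exactly four elements lie below or equal to the join of two distinct atoms. Thus $a_i\vee a_j=t_{ij}$, and $u_{ij}$ is join-irreducible.

The join-irreducible elements of $L$ therefore include the three $a_i$ and the three $u_{ij}$. The only relations among these six are $a_i,a_j\prec u_{ij}$. Counting by the set of atoms included, this poset has $1+3+3\cdot2+8=18$ down-sets. Birkhoff's theorem gives $|L|\ge18$, a contradiction. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

By Birkhoff's theorem there is an injection $\phi:\MB\to\{0,1\}^\ell$ whose coordinates $\phi_i$ are nondecreasing with respect to $\preceq_s$. We use only this fact.

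\paragraph{Part (i).}
Suppose that $m$ bundles have $n_B=3$ and $m'$ have $n_B=2$. Bundles with $n_B=1$ play no role. We must show that $\ell\ge3m+m'$, and we may assume that $m+m'>0$.

Let $Y$ be the star formed by the pairs $(i,\rho)\in\{1,2,3\}\times[0,\frac12]$, with the three points $(i,0)$ identified. Choose a number $\theta_B\in[0,\frac12]$ for each of the $m+m'$ bundles, and a point $(i_B,\rho_B)\in Y$ for each bundle with $n_B=3$. These data define models $\G(t)$, for $0\le t<1$, as follows.
\begin{itemize}
\item For $t<\theta_B$, the partition of $\bar B$ has one class.
\item For $n_B=3$ and $\theta_B\le t<\theta_B+\rho_B$, it is the $i_B$th of the three partitions with two classes.
\item At all other times it consists of singletons.
\end{itemize}
The path $\G(t)$ is nondecreasing under $\preceq_s$, and it determines the data. Define
\[
\Phi:Y^m\times[0,\tfrac12]^{m+m'}\to\mathbb R^\ell,\qquad \Phi=\int_0^1\phi(\G(t))\,dt.
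\]
This map is continuous, since a small change in the data changes the path only on a set of small measure. Each function $\phi_i(\G(t))$ is nondecreasing, right-continuous and $\{0,1\}$-valued, so it is determined by its integral. As $\phi$ is injective, so is $\Phi$.

Let $P=\{v\in\mathbb R^3:v_1+v_2+v_3=0\}$. For $v\in P$ with $\|v\|\le1$, put $\gamma(v)=(i,\rho)\in Y$, where $i$ indexes a largest coordinate and $4\rho$ is the difference between the two largest coordinates. This is well defined and continuous. If $\gamma(v)=\gamma(-v)$, then $\rho=0$, because no coordinate is both strictly largest and strictly smallest. The two largest coordinates then agree, as do the two smallest, so $v=0$.

Map the unit sphere of $P^m\times\mathbb R^{m+m'}$ to the domain of $\Phi$, by applying $\gamma$ to each factor $P$ and $w\mapsto(1+w)/4$ to each factor $\mathbb R$. Composing with $\Phi$ gives a continuous map from $S^{3m+m'-1}$ to $\mathbb R^\ell$ that takes different values at any two antipodal points. The Borsuk--Ulam theorem states that every continuous map $S^{d-1}\to\mathbb R^{d-1}$ agrees on some antipodal pair. Hence $\ell\ge3m+m'$. For paired data, $m=p(p-2)/4$ and $m'=p$.

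\paragraph{Part (ii).}
Let $\Omega$ be the disjoint union of the sets $\bar B$. A matrix $U$ over $\mathbb F_2$ with columns indexed by $\Omega$ defines a model $\G(U)$, in which two elements of the same $\bar B$ share a class exactly when their columns are equal. For every matrix $M$ of compatible size, $\G(MU)\preceq_s\G(U)$, with equality if $M$ is invertible.

Fix a coordinate $i$. For $d\ge1$ and $U$ with $d$ rows, let $f_d(U)=1-\phi_i(\G(U))$, and let $\alpha_d$ be the mean of $f_d$ for uniform $U$. We claim that
\begin{equation}\label{eq:threshold}
\alpha_{d+1}\le\alpha_d^2+\tfrac12\alpha_d(1-\alpha_d).
\end{equation}
For $U$ with $d+1$ rows, let $F(U)$ be the average of $f_d(MU)$ over all $d\times(d+1)$ matrices $M$ of rank $d$. The mean of $F$ is $\alpha_d$. By monotonicity, $f_{d+1}(U)=1$ implies $F(U)=1$, so $f_{d+1}\le F^2$. It therefore suffices to show that $\Var F\le\frac12\Var f_d$.

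Expand $f_d$ in the orthonormal characters $\chi_A(U)=(-1)^{\operatorname{tr}(A^\top U)}$. Since $f_d$ is invariant under invertible row operations, the coefficient of $\chi_A$ depends only on the row space of $A$. A subspace $S\subseteq\mathbb F_2^\Omega$ of dimension $r\le d$ is the row space of
\[
N_d(r)=\prod_{h=0}^{r-1}(2^d-2^h)
\]
matrices with $d$ rows. Let $\psi_{d,S}$ be the average of their characters. These functions are orthogonal, their squared norms are $1/N_d(r)$, and $f_d=\sum_S\beta_S\psi_{d,S}$ for some numbers $\beta_S$.

Now $\chi_A(MU)=\chi_{M^\top A}(U)$. The matrix $M^\top A$ has the same row space as $A$, and for uniform $M$ its distribution is invariant under invertible row operations. It is therefore uniform among the matrices with $d+1$ rows and that row space. Hence $F=\sum_S\beta_S\psi_{d+1,S}$. As $N_{d+1}(r)\ge2N_d(r)$ for $r\ge1$, the variance bound and \eqref{eq:threshold} follow.

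By \eqref{eq:threshold}, the sequence $\alpha_d$ is nonincreasing, and
\[
1-\alpha_{d+1}\ge\tfrac54(1-\alpha_d)\ \text{ if }\alpha_d\ge\tfrac12,\qquad
\alpha_{d+1}\le\tfrac34\alpha_d\ \text{ if }\alpha_d\le\tfrac12.
\]
The entropy of a binary variable with mean $\alpha$ is at most $2\sqrt{\alpha(1-\alpha)}$. Comparison with two geometric series shows that the entropies of $\phi_i(\G(U))$, summed over all $d\ge1$, are at most an absolute constant $C$. Let $H_d$ be the entropy of $\G(U)$ for uniform $U$ with $d$ rows. Since $\phi$ is injective and entropy is subadditive,
\[
\sum_{d\ge1}H_d\le C\ell.
\]

The partitions of different bundles are independent. A given partition of $\bar B$ arises from at most $(2^d)^{2^d}$ of the $2^{dn_B}$ choices of columns. Its entropy is therefore at least $d(n_B-2^d)$, which is at least $dn_B/2$ when $2^{d+1}\le n_B$. Consequently,
\[
C\ell\ge\sum_{B}\ \sum_{d=1}^{\lfloor\log n_B\rfloor-1}\frac{d\,n_B}{2}\ \ge\ c'\sum_{B:\,n_B\ge4}n_B(\log n_B)^2
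\]
for an absolute constant $c'>0$. Finally, $\ell\ge\log|\MB|$, which is at least the number of bundles with $n_B\in\{2,3\}$. Averaging these two lower bounds on $\ell$ proves (ii). \qed

\end{document}
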